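# A Short Proof of the Large-Sample Theorem for Competing Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian forecasters regress the same outcome on different sets of covariates, and the one who expects the smallest squared error wins. Montiel Olea, Ortoleva, Pai and Prat show that in large samples a model that omits a relevant covariate loses to the true model, while a model that adds irrelevant covariates beats it with positive limiting probability. Their proof relies on a general Laplace expansion and on a high-level assumption about posterior variances. I give an elementary proof that uses neither. The loss of the least-squares forecast, net of its in-sample error, is a directional derivative of the log-likelihood, so one integration by parts yields the decisive $1/n$ term. The prior needs one continuous derivative near one point, instead of six everywhere.

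Keywords: Bayesian linear regression, model selection, integration by parts, Akaike Information Criterion.

JEL: C11, C52, D81.

## 1 Introduction

Suppose two Bayesian agents forecast an outcome from a common dataset. One uses exactly the covariates that matter. The other uses these and a few useless ones. Both eventually learn the same regression, and their subjective expected losses converge to the same number. Which of them is more confident along the way?

Theorem 1 of Montiel Olea, Ortoleva, Pai and Prat (2019), henceforth MOPP, says that the second agent wins with a probability that has a strictly positive limit. An agent who omits a relevant covariate wins with vanishing probability. The first claim is the harder one, because the two losses differ only at order $1/n$, where the prior still matters. This paper gives a short and self-contained proof of both.

**Summary of Results and Intuition.** The theorem follows from a formula for a single agent:

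$$
\text{posterior expected loss}=\text{in-sample mean squared error}+\frac{\kappa}{n}+o\Big(\frac1n\Big),
$$

where $\kappa$ is a constant. Omitting a relevant covariate raises the first term by a fixed amount. Adding irrelevant covariates lowers it by roughly $W/n$, where $W$ is an unbounded random variable, and $W$ exceeds any difference in $\kappa$ with positive probability.

To obtain the formula, write the posterior as proportional to $\pi e^{-nK_n}$, where $\pi$ is the prior. There is an explicit quadratic vector field $F_n$ such that, at every parameter value,

$$
\text{loss of the least-squares forecast}-\text{in-sample mean squared error}=F_n\cdot\nabla K_n .
$$

Integrating by parts trades $\nabla K_n$ for a factor $1/n$. What remains is the posterior mean of a continuous function. To evaluate it, one only needs to know the point at which the posterior concentrates.

**Relation to the Original Proof.** MOPP split the loss into model fit and estimation uncertainty. For the first, they invoke the expansion theorems of Kass, Tierney and Kadane (1990), invert the Hessian of the log-likelihood, and contract it with the third derivatives. For the second, they assume that the scaled posterior variance has its Bernstein–von Mises limit. Here one identity handles both terms, and the posterior is never approximated by a normal distribution. Beyond calculus, the proof uses only the law of large numbers, the central limit theorem and Slutsky's theorem.

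Section 2 sets up the model, Section 3 states the single-agent formula, and Section 4 states the results on competition. Section 5 draws some implications and Section 6 discusses earlier work. The whole proof of the main theorem is in Appendix A.

## 2 Model

**Data Generating Process.** The dataset $D_n=(Y,X)$ consists of $n$ i.i.d. draws of $(y,x)\in\mathbb R\times\mathbb R^k$ from a distribution $\mathbb P$ with finite second moments. Define

$$
\Sigma=\mathbb E_{\mathbb P}[xx'],\qquad \beta_0=\Sigma^{-1}\mathbb E_{\mathbb P}[xy],\qquad r=y-x'\beta_0,\qquad \sigma_0^2=\mathbb E_{\mathbb P}[r^2].
$$

The *true model* is $J_0=\{j:\beta_{0,j}\neq0\}$. The residual $r$ may be non-normal and heteroskedastic.

**Agents and Losses.** An agent has a model $J\subseteq\{1,\dots,k\}$. She believes that $x\sim P$ and $y\mid x\sim\mathcal N(x_J'\beta,s)$, and she has a prior probability density $\pi$ over $\theta=(\beta,s)\in\mathbb R^{|J|}\times(0,\infty)$. Her model is also written $J(\pi)$. The distribution $P$ need not be correct, and $M=\mathbb E_P[xx']$ is finite. Her posterior expected loss is

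$$
L^*(\pi,D_n)=\min_f\ \mathbb E_n\Big[s+\mathbb E_P\big(x_J'\beta-f(x)\big)^2\Big],
$$

where $\mathbb E_n$ is her posterior expectation over $\theta$. Write $\pi\succ_{D_n}\pi'$ when $L^*(\pi,D_n)<L^*(\pi',D_n)$.

### 2.1 Least Squares and Assumptions

Let $\Sigma_J$ and $M_J$ be the principal submatrices indexed by $J$, and write $|u|_A^2=u'Au$. The population least-squares parameter of model $J$ is $\theta_J=(\beta_J^*,\sigma_J^2)$, where

$$
\beta_J^*=\Sigma_J^{-1}\mathbb E_{\mathbb P}[x_Jy],\qquad \sigma_J^2=\mathbb E_{\mathbb P}(y-x_J'\beta_J^*)^2 .
$$

**Assumption 1.** *Each prior density $\pi$ is positive and continuously differentiable in a neighborhood of $\theta_{J(\pi)}$.*

**Assumption 2.** *$\Sigma$ is positive definite, $\sigma_0^2>0$, and $\Omega=\mathbb E_{\mathbb P}[r^2xx']$ is finite.*

These conditions are weaker than those of MOPP. Their priors have six continuous derivatives and full support. I take full support to mean a positive density, as their proof does when it divides by $\pi(\theta_J)$. Their Assumption 2 contains the conditions on $\Sigma$ and $\Omega$ in its first two parts. Its third part presupposes $\sigma_0^2>0$ and prescribes the limit of the posterior variance. That prescription is dropped here.

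Since $\mathbb E_{\mathbb P}[xr]=0$, padding $\beta_J^*$ with zeros gives

$$
\sigma_J^2=\sigma_0^2+|\beta_J^*-\beta_0|_\Sigma^2>0. \tag{1}
$$

Let $G_n=X_J'X_J/n$, let $\hat\beta_J$ be the least-squares estimator, and let $\hat\sigma_J^2=|Y-X_J\hat\beta_J|^2/n$. By the strong law of large numbers, almost surely

$$
(G_n,\hat\beta_J,\hat\sigma_J^2)\to(\Sigma_J,\beta_J^*,\sigma_J^2). \tag{2}
$$

## 3 Expanding the Posterior Expected Loss

Fix an agent with prior $\pi$ and model $J$. The first result says that parameter values away from $\theta_J$ can be ignored.

**Lemma 1.** *Let $w(\theta)=1+s+|\beta|^2$. Under Assumptions 1 and 2, along any data sequence satisfying (2), every neighborhood $U$ of $\theta_J$ satisfies $n\,\mathbb E_n[w\mathbf 1_{U^c}]\to0$.*

The second is the formula announced in the Introduction. Let $\eta_\pi=\sigma_J^2\,\partial_s\ln\pi(\theta_J)$ be the elasticity of the prior with respect to the variance.

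**Proposition 1.** *Under Assumptions 1 and 2, almost surely*

$$
n\big(L^*(\pi,D_n)-\hat\sigma_J^2\big)\to\kappa(\pi):=\sigma_J^2\Big(|J|+\mathrm{Tr}(\Sigma_J^{-1}M_J)+4+2\eta_\pi\Big).
$$

In words, an agent scores her own model by its in-sample error plus a penalty. The first three terms of the penalty come from the divergence of the field $F_n$. The last comes from the derivative of the log prior along that field.

## 4 Competition between Models

### 4.1 The winner in large samples

For $J\supsetneq J_0$, let $z$ be the residual from the population linear projection of the extra covariates $x_{J\setminus J_0}$ on $x_{J_0}$. The matrix $S=\mathbb E_{\mathbb P}[zz']$ is positive definite because $\Sigma$ is. Define

$$
W=\xi'S^{-1}\xi,\qquad \xi\sim\mathcal N\big(0,\mathbb E_{\mathbb P}[r^2zz']\big).
$$

**Theorem 1** (MOPP, Theorem 1). *Suppose Assumptions 1 and 2 hold. Let $J(\pi_0)=J_0$ and $J(\pi)=J$.*

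*i. If $J\supsetneq J_0$ and $rz$ is not almost surely zero, then*

$$
\mathbb P[\pi\succ_{D_n}\pi_0]\to c:=\Pr\big(W>\kappa(\pi)-\kappa(\pi_0)\big)\in(0,1].
$$

*ii. If $J\not\supseteq J_0$, then $\mathbb P[\pi\succ_{D_n}\pi_0]\to0$.*

The proviso on $rz$ is automatic when the limit $\mathcal N(0,\Omega)$ in MOPP's central limit assumption is nondegenerate. MOPP leave nondegeneracy implicit. Section 5 shows that part (i) is false without the proviso, so it cannot be weakened.

When $\Omega=\sigma_0^2\Sigma$, the vector $\xi$ has covariance $\sigma_0^2S$, and substitution gives the following.

**Corollary 1.** *In part (i), suppose $\Omega=\sigma_0^2\Sigma$ and $M=\Sigma$, and let $m=|J|-|J_0|$. Then*

$$
c=\Pr\big(\chi_m^2>2m+2(\eta_\pi-\eta_{\pi_0})\big).
$$

### 4.2 The winner under drifting priors

MOPP's second theorem mimics small samples by letting the prior drift with $n$. It is independent of the first, and I include it for completeness. A *Normal-Inverse Gamma* prior with positive hyperparameters $(a_0,b_0,\gamma)$ has $s\sim\text{Inv-Gamma}(a_0,b_0)$ and $\beta\mid s\sim\mathcal N(0,sI/(\gamma|J|))$.

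**Theorem 2** (MOPP, Theorem 2). *Suppose Assumption 2 holds and $M=\Sigma$. Let $\pi$ and $\pi'$ be Normal-Inverse Gamma with common hyperparameters $(a_0,b_n,\gamma)$, where $b_n/n^2\to\infty$. If $|J(\pi)|<|J(\pi')|$, then $\mathbb P[\pi\succ_{D_n}\pi']\to1$.*

Giving the true model to each agent in turn yields the two parts of MOPP's statement. Their growth condition, written $b_n\in O(n^{2+\upsilon})$ with $\upsilon>0$, is used in their proof as an exact order.

## 5 Extensions and Implications

**Connection with Akaike's criterion.** If the two priors have the same elasticity, the threshold in Corollary 1 is $2m$. The larger model then wins with exactly the limiting probability with which the criterion of Akaike (1974) prefers it to the true model.

**The sign of the prior's effect.** For a Normal-Inverse Gamma prior, Proposition 1 gives

$$
\kappa(\pi)=2b_0+\gamma|J|\,|\beta_J^*|^2+\sigma_J^2\big(\mathrm{Tr}(\Sigma_J^{-1}M_J)+2-2a_0\big). \tag{3}
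$$

Appendix B.1 confirms this from the exact posterior. An agent with a larger $b_0$ expects more noise and is less likely to win.

Corollary 1 in the June 2019 version of MOPP has a different threshold, $2(\eta_{\pi_0}-\eta_\pi)$, which would reverse this effect. The discrepancy comes from a reversed sign on the $1/n$ terms of their equation (18). It does not affect the statement of their Theorem 1. With common hyperparameters and $\gamma\to0$, both thresholds tend to $m$.

**Degenerate residuals.** If $rz=0$ almost surely, then $W=0$. Equation (9) below then shows that the larger model wins with vanishing probability whenever $\kappa(\pi)>\kappa(\pi_0)$. By (3), such priors always exist. Part (i) therefore holds for all admissible priors if and only if the proviso holds. Appendix B.3 gives an example.

## 6 Discussion and Conclusion

The large-sample competition is decided by a term of order $1/n$, but finding that term does not require a refined approximation of the posterior. Integration by parts extracts the factor $1/n$ exactly, and posterior consistency identifies its coefficient. This also explains why the prior enters through one elasticity: at the least-squares estimate, the relevant vector field points in the direction of the variance.

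### 6.1 Related Literature

The model, both theorems, and the role of the prior's elasticity are due to MOPP. Their paper was later revised and published as Montiel Olea et al. (2022). All numbering and comparisons here refer to the June 2019 version.

Integrating by parts against a posterior is an established technique, related to the identity of Stein (1981). The closest work in method is Woodroofe (1992), Weng and Woodroofe (2000) and Weng (2010), who derive posterior expansions from a version of that identity. The first two begin by transforming the likelihood to normal form. Ley, Reinert and Swan (2017) and Fischer et al. (2022) use Stein operators to bound the influence of the prior and the error of the normal approximation. Polynomial test functions appear in the control variates of Assaraf and Caffarel (1999) and Mira, Solgi and Imparato (2013). My contribution is the particular field in (6), which represents the prediction loss exactly, and the resulting proof.

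The remaining steps are classical. Lemma 1 is the usual numerator-and-denominator argument for posterior consistency, in the tradition of Berk (1966). The limit of the difference in residual sums of squares also appears in MOPP. See Nishii (1984) for the corresponding analysis of information criteria, and Vuong (1989) for weighted chi-square limits under misspecification.

## References

Akaike, H. (1974): "A new look at the statistical model identification," *IEEE Transactions on Automatic Control*, 19, 716–723.

Assaraf, R. and M. Caffarel (1999): "Zero-variance principle for Monte Carlo algorithms," *Physical Review Letters*, 83, 4682–4685.

Berk, R. H. (1966): "Limiting behavior of posterior distributions when the model is incorrect," *Annals of Mathematical Statistics*, 37, 51–58.

Fischer, A., R. E. Gaunt, G. Reinert, and Y. Swan (2022): "Normal approximation for the posterior in exponential families," arXiv:2209.08806.

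Kass, R. E., L. Tierney, and J. B. Kadane (1990): "The validity of posterior expansions based on Laplace's method," in *Bayesian and Likelihood Methods in Statistics and Econometrics*, 473–488.

Ley, C., G. Reinert, and Y. Swan (2017): "Distances between nested densities and a measure of the impact of the prior in Bayesian statistics," *Annals of Applied Probability*, 27, 216–241.

Mira, A., R. Solgi, and D. Imparato (2013): "Zero variance Markov chain Monte Carlo for Bayesian estimators," *Statistics and Computing*, 23, 653–662.

Montiel Olea, J. L., P. Ortoleva, M. Pai, and A. Prat (2019): "Competing Models," working paper, version of June 25; see also arXiv:1907.03809.

——— (2022): "Competing Models," *Quarterly Journal of Economics*, 137, 2419–2457.

Nishii, R. (1984): "Asymptotic properties of criteria for selection of variables in multiple regression," *Annals of Statistics*, 12, 758–765.

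Stein, C. (1981): "Estimation of the mean of a multivariate normal distribution," *Annals of Statistics*, 9, 1135–1151.

Vuong, Q. H. (1989): "Likelihood ratio tests for model selection and non-nested hypotheses," *Econometrica*, 57, 307–333.

Weng, R. C. (2010): "A Bayesian Edgeworth expansion by Stein's identity," *Bayesian Analysis*, 5, 741–763.

Weng, R. C. and M. Woodroofe (2000): "Integrable expansions for posterior distributions for multiparameter exponential families with applications to sequential confidence levels," *Statistica Sinica*, 10, 693–713.

Woodroofe, M. (1992): "Integrable expansions for posterior distributions for one-parameter exponential families," *Statistica Sinica*, 2, 91–111.

## A Main Appendix

Sections A.1 and A.2 are deterministic. Fix a data sequence satisfying (2) and take $n$ large. Constants $C$ and $C'$ do not depend on $n$ or $\theta$.

Put $u=\beta-\hat\beta_J$. Since $|Y-X_J\beta|^2=n(\hat\sigma_J^2+|u|_{G_n}^2)$, the posterior density is proportional to $\pi e^{-nK_n}$, where

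$$
2K_n(\theta)=\varphi\Big(\frac{\hat\sigma_J^2}{s}\Big)+\frac{|u|_{G_n}^2}{s},\qquad \varphi(t)=t-1-\ln t. \tag{4}
$$

The function $\varphi$ decreases strictly to $\varphi(1)=0$ and then increases strictly.

### A.1 Proof of Lemma 1

*Proof.* Three bounds hold for all large $n$.

First, there is $\delta>0$ such that $K_n\ge2\delta$ outside $U$. Otherwise $K_n(\beta_n,s_n)\to0$ along a subsequence of points outside $U$, and both terms of (4) tend to zero. The first term forces $s_n\to\sigma_J^2$. The second then forces $\beta_n\to\beta_J^*$, a contradiction.

Second, $K_n\le\delta$ on some fixed ball $B$ around $\theta_J$. Indeed, (4) is jointly continuous in $\theta$ and the statistics in (2), and it vanishes when $\theta=\theta_J$ and the statistics equal their limits. The prior probability $\pi(B)$ is positive.

Third, $we^{-2K_n}\le C'$ everywhere. With $t=(\hat\sigma_J^2+|u|_{G_n}^2)/s$, (2) gives $w\le Cs(1+t)$ and (4) gives $e^{-2K_n}=(\hat\sigma_J^2/s)e^{1-t}$. The product is bounded because $1+t\le e^t$.

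Since $\pi$ integrates to one, the three bounds give

$$
\mathbb E_n[w\mathbf 1_{U^c}]\le\frac{\int_{U^c}we^{-2K_n}\,e^{-(n-2)K_n}\,\pi\,d\theta}{\int_Be^{-nK_n}\,\pi\,d\theta}\le\frac{C'e^{-2\delta(n-2)}}{\pi(B)e^{-\delta n}}=O(e^{-\delta n}).\qquad\square
$$

### A.2 Proof of Proposition 1

*Proof.* **Step 1 (The loss).** By Lemma 1, $\mathbb E_n[w]$ is finite. Squared error is minimized by the mean, so the optimal forecast is $f(x)=x_J'\mathbb E_n[\beta]$. Hence

$$
L^*(\pi,D_n)=\mathbb E_n\big[s+|u-\mathbb E_nu|_{M_J}^2\big]=\mathbb E_n\big[s+|u|_{M_J}^2\big]-|\mathbb E_nu|_{M_J}^2. \tag{5}
$$

**Step 2 (The vector field).** Differentiating (4) with respect to $(\beta,s)$ gives

$$
\nabla K_n=\Big(\frac{G_nu}{s},\ \frac{s-\hat\sigma_J^2-|u|_{G_n}^2}{2s^2}\Big).
$$

Fix $a\in\mathbb R^{|J|}$, which will serve to control the last term of (5), and define

$$
F_n(\theta)=\Big(s\big[u+G_n^{-1}(M_Ju+a)\big],\ 2s^2\Big). \tag{6}
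$$

The two terms $|u|_{G_n}^2$ cancel in the inner product, and so

$$
h_n:=F_n\cdot\nabla K_n=s+|u|_{M_J}^2-\hat\sigma_J^2+a'u,\qquad \operatorname{div}F_n=s\big(|J|+\mathrm{Tr}(G_n^{-1}M_J)+4\big).
$$

**Step 3 (Integration by parts).** Choose a smooth function $\psi$ with values in $[0,1]$, equal to one near $\theta_J$, and compactly supported in an open set where $\pi$ is positive and continuously differentiable. The field $\psi\pi e^{-nK_n}F_n$ is continuously differentiable with compact support, so its divergence integrates to zero. Dividing by $\int\pi e^{-nK_n}d\theta$, this reads

$$
n\,\mathbb E_n[\psi h_n]=\mathbb E_n[g_n],\qquad g_n:=\psi\big(\operatorname{div}F_n+F_n\cdot\nabla\ln\pi\big)+F_n\cdot\nabla\psi, \tag{7}
$$

with $g_n=0$ off the support of $\psi$.

On the left of (7), $|h_n|\le Cw$. By Lemma 1, removing $\psi$ changes this side by $o(1)$.

On the right, $F_n$ is a quadratic polynomial in $\theta$ whose coefficients converge by (2). Thus $g_n$ converges uniformly to a bounded continuous function $g$. By Lemma 1 the posterior concentrates at $\theta_J$, so $\mathbb E_n[g_n]\to g(\theta_J)$.

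At $\theta_J$ we have $\psi=1$, $\nabla\psi=0$ and $F_n\to(\sigma_J^2\Sigma_J^{-1}a,\,2\sigma_J^4)$. Therefore

$$
n\,\mathbb E_n\big[s+|u|_{M_J}^2-\hat\sigma_J^2+a'u\big]\to\kappa(\pi)+\sigma_J^2\,a'\Sigma_J^{-1}\nabla_\beta\ln\pi(\theta_J). \tag{8}
$$

Taking $a=0$ shows that the first term on the right of (5) is $\hat\sigma_J^2+\kappa(\pi)/n+o(1/n)$. Subtracting this case from (8), with $a$ equal to each coordinate vector, shows that $\mathbb E_nu=O(1/n)$. The last term of (5) is therefore $O(1/n^2)$. $\square$

### A.3 Proof of Theorem 1

*Proof of (i).* Both models contain $J_0$, so replacing $y$ by $r=y-x'\beta_0$ leaves both residual sums of squares unchanged. Replacing $x_J$ by $(x_{J_0},z)$ also changes nothing, since this is an invertible linear transformation. The residual sum of squares from regressing $r$ on a vector $v$ is

$$
\sum_ir_i^2-\Big(\frac1{\sqrt n}\sum_iv_ir_i\Big)'\Big(\frac1n\sum_iv_iv_i'\Big)^{-1}\Big(\frac1{\sqrt n}\sum_iv_ir_i\Big).
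$$

Apply this to $v=x_{J_0}$ and to $v=(x_{J_0},z)$, and subtract. Since $\mathbb E_{\mathbb P}[xr]=0$ and $\Omega$ is finite, the normalized sums obey the central limit theorem. For the second choice of $v$, the sample second-moment matrix converges to $\mathrm{diag}(\Sigma_{J_0},S)$. The $x_{J_0}$ blocks therefore cancel in the limit, and Slutsky's theorem gives $n(\hat\sigma_{J_0}^2-\hat\sigma_J^2)\xrightarrow{d}W$. By Proposition 1,

$$
n\big(L^*(\pi_0,D_n)-L^*(\pi,D_n)\big)\xrightarrow{d}W-\big(\kappa(\pi)-\kappa(\pi_0)\big). \tag{9}
$$

Diagonalizing the covariance of $S^{-1/2}\xi$ shows that $W$ is a combination of independent $\chi_1^2$ variables with nonnegative weights. Some weight is positive, because $rz$ is not almost surely zero. Hence $W$ has no atoms, so the probability that the left side of (9) is positive converges to $c$. Also, $W$ is unbounded above, so $c>0$.

*Proof of (ii).* If $J$ omits an element of $J_0$, the padded vector $\beta_J^*$ differs from $\beta_0$, and (1) gives $\sigma_J^2>\sigma_0^2=\sigma_{J_0}^2$. By Proposition 1 and (2), almost surely

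$$
L^*(\pi,D_n)-L^*(\pi_0,D_n)\to\sigma_J^2-\sigma_0^2>0.\qquad\square
$$

## B Supplementary Material

Nothing in this appendix is used in the proof of Theorem 1.

### B.1 The Exact Loss for Normal-Inverse Gamma Priors

Define

$$
A_J=X_J'X_J+\gamma|J|I,\qquad \rho_J=\min_\beta\big\{|Y-X_J\beta|^2+\gamma|J|\,|\beta|^2\big\}.
$$

Completing the square gives the usual conjugate posterior. The variance $s$ is $\text{Inv-Gamma}(a_0+n/2,\ b_0+\rho_J/2)$. Given $s$, the vector $\beta$ is $\mathcal N(A_J^{-1}X_J'Y,\ sA_J^{-1})$. Hence

$$
L^*(\pi,D_n)=\frac{2b_0+\rho_J}{n+2a_0-2}\Big(1+\mathrm{Tr}(A_J^{-1}M_J)\Big). \tag{10}
$$

By (2), $nA_J^{-1}\to\Sigma_J^{-1}$ and

$$
\rho_J-n\hat\sigma_J^2=\gamma|J|\,\hat\beta_J'\,(nA_J^{-1})G_n\hat\beta_J\to\gamma|J|\,|\beta_J^*|^2 .
$$

Substituting these limits in (10) recovers (3) independently of Proposition 1.

### B.2 Proof of Theorem 2

*Proof.* Almost surely $0\le\rho_J\le|Y|^2=O(n)$, so $\rho_J/b_n=o(1/n)$. Since $M=\Sigma$, we also have $n\,\mathrm{Tr}(A_J^{-1}M_J)\to|J|$. With $b_n$ in place of $b_0$, (10) gives

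$$
\frac{n+2a_0-2}{2b_n}\,L^*(\pi,D_n)=1+\frac{|J|}{n}+o\Big(\frac1n\Big).
$$

The factor on the left is the same for both agents. Almost surely, the agent with fewer covariates therefore wins for all large $n$. $\square$

### B.3 A Degenerate Example

Let $x$ equal $(1,0)'$ or $(0,1)'$ with equal probability. Let $y=x_1(1+\epsilon)$, where $\epsilon\sim\mathcal N(0,2)$ is independent of $x$. Then $\Sigma=I/2$, $\beta_0=(1,0)'$ and $\sigma_0^2=1$. For $J=\{1,2\}$ we have $z=x_2$, so $rz=x_1x_2\epsilon=0$.

Take $P=\mathcal N(0,I)$, and give both agents Normal-Inverse Gamma priors with the same hyperparameters. By the posterior in B.1, $n$ times each agent's posterior variance of $\theta$ converges to $\mathrm{diag}(\sigma_J^2\Sigma_J^{-1},2\sigma_J^4)$ for her model $J$. This is the limit that MOPP assume. All their hypotheses thus hold if a singular $\Omega$ is allowed.

However, $W=0$, and (3) gives $\kappa(\pi)-\kappa(\pi_0)=2+\gamma>0$. By (9), whose derivation does not use the proviso, $\mathbb P[\pi\succ_{D_n}\pi_0]\to0$.
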